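# One Veto Is Enough to Hide the Nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Procaccia (2021) proved that approximating the nucleolus of an $n$-player cooperative game takes $\Omega(2^{n/3})$ sampled coalitions. We give a short, self-contained proof of their theorem. It rests on a single game in which any player can be handed the entire payoff by changing the value of one coalition. The proof also raises the bound to $\Omega(2^n)$, tolerates larger errors, and covers randomized algorithms. A small variation gives a tight bound for algorithms that choose which coalitions to query.

## 1 Introduction

Cooperative games are a common model for dividing credit among the features or data points behind a machine learning system. Each coalition value may cost a training run, so a solution concept is useful in this setting only if it can be approximated from few values.

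Yan and Procaccia (2021) apply this test to the *least core* and to its refinement, the *nucleolus*. They give sampling algorithms for the former. For the latter they prove an exponential lower bound, which they single out as their main theoretical result. Its proof constructs a large family of games with empty cores, determines their nucleoli, and uses a double-counting argument to show that no allocation suits many of them.

In this paper we show that the lower bound has a more elementary explanation. If a game has exactly one veto player, the nucleolus gives that player everything, and the identity of that player can be hidden in the value of a single coalition.

### 1.1 Our Results

We prove the theorem of Yan and Procaccia for its whole range of parameters. Start with the game in which a coalition wins when at most one player is absent, and declare the coalition that omits only player $i$ to be losing. The nucleolus now pays everything to $i$. An algorithm that does not see this coalition behaves in the same way for every $i$, but its output can be right for at most one $i$.

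Made precise, this argument shows that with $m$ uniform samples the worst-case probability of success is at most $1/n+m/2^n$ (Theorem 1). As a supplement, we show that $\Omega(2^n)$ values are needed even when they can be queried adaptively (Theorem 2).

### 1.2 Related Work

The closest work is that of Yan and Procaccia (2021), whose proof is the only earlier one we know of. We take from them the problem and the general plan of exhibiting games that look alike on the sample but have no approximate solution in common. Our contribution is a choice of games that makes both properties immediate.

The study of cooperative solutions from samples goes back to Balcan, Procaccia, and Zick (2015). Balkanski, Syed, and Vassilvitskii (2017) use indistinguishable games to prove a lower bound for the core, and Jha and Zick (2019) discuss indistinguishability as a general obstacle to learning solution concepts. Harris, Prasad, and Trockman (2026) observe that two games can differ on an exponentially small fraction of coalitions and yet have least-core deficits $0$ and $1/2$. We exploit a similar sensitivity, in the allocation rather than the deficit.

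Our Lemma 1 is a case of the textbook description of the core of a game with veto players (see, e.g., Osborne and Rubinstein 1994, Chapter 13); we include its proof. Planting a random hidden set, as we do for Theorem 2, is a standard device in query complexity.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. A *cooperative game* is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$. For $\mathbf{x}\in\mathbb{R}^n$ and a *coalition* $S\subseteq N$, write $x(S)=\sum_{j\in S}x_j$. We call $\mathbf{x}$ a *payoff allocation* if $x(N)=v(N)$.

The *deficit* of $S$ under $\mathbf{x}$ is $v(S)-x(S)$. The *core* consists of the allocations with no positive deficit, and the *least core* of those that minimize the largest deficit. The *nucleolus* $\boldsymbol{\nu}$ is the unique allocation whose list of deficits, sorted in decreasing order, is lexicographically smallest (Schmeidler 1969). Since it minimizes the largest deficit, it belongs to the core whenever the core is nonempty. This is the only property we use, and it holds whether or not allocations are also required to satisfy $x_j\ge v(\{j\})$.

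Let $d^\star(S)=v(S)-\nu(S)$, and let $\mathcal{D}$ be a distribution over coalitions. Following Yan and Procaccia, an allocation $\mathbf{x}$ is in the *$(\epsilon,\delta)$-probably approximate nucleolus* if $|x(S)+d^\star(S)-v(S)|\le\epsilon$ with probability at least $1-\delta$ over $S\sim\mathcal{D}$. The value $v(S)$ cancels, so the condition reads

$$\Pr_{S\sim\mathcal{D}}\big[\,|x(S)-\nu(S)|\le\epsilon\,\big]\ge 1-\delta. \tag{1}$$

An algorithm with $m$ *samples* receives the pairs $(S_t,v(S_t))$ for $S_1,\dots,S_m$ drawn independently from $\mathcal{D}$. An algorithm with $m$ *queries* chooses each $S_t$ itself, after seeing the earlier values. In both cases it may know $N$, $\mathcal{D}$ and $v(N)$, and its running time is unrestricted.

## 3 Theoretical Results

### 3.1 Computing the Nucleolus from Samples

Our main result is the following; it is proved in Appendix A.

**Theorem 1.** *Let $n\ge2$, $\epsilon<1/2$ and $\delta<1/4$, and let $\mathcal{D}$ be uniform over $2^N$. Suppose that a deterministic or randomized algorithm with $m$ samples outputs, for every game on $N$, an allocation in the $(\epsilon,\delta)$-probably approximate nucleolus with probability at least $1-\Delta$. Then*

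$$m\ge\Big(1-\Delta-\frac1n\Big)2^n.$$

Theorem 3 of Yan and Procaccia (2021) asserts that $m=\Omega(2^{n/3})$ when $n\ge9$, $\epsilon<1/50$, $\delta<1/200$ and $\Delta<4/5$, for deterministic algorithms that have this guarantee for all games and all distributions. Such an algorithm must in particular handle the uniform distribution, so Theorem 1 gives

$$m\ge\Big(\frac15-\frac19\Big)2^n=\frac{4}{45}\cdot2^n,$$

and their theorem follows.

The base of the exponent is now optimal. By a union bound, $\lceil 2^n\ln(2^n/\Delta)\rceil$ uniform samples reveal the whole game with probability at least $1-\Delta$.

### 3.2 Computing the Nucleolus from Queries

In machine learning applications one can usually choose which coalitions to evaluate, and the games behind Theorem 1 can be told apart with $n$ well-chosen queries. In the worst case, however, queries do not help. The next result is proved in Appendix B.

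**Theorem 2.** *Under the hypotheses of Theorem 1, with $m$ adaptive queries in place of $m$ samples,*

$$m\ge\Big(1-\Delta-\frac1n\Big)2^{n-2}.$$

For fixed $\Delta<1$ and large $n$ this is tight up to a constant factor, since $2^n$ queries determine the game.

## 4 Interlude: A Comparison of the Two Proofs

**The Games.** Yan and Procaccia index their games by partitions of the players into a critical triple and three equal blocks. They count the games consistent with an all-zero sample, condition on that sample, and average over the family. Theorem 1 uses $n$ games, each of which differs from a common reference game on one coalition, so a union bound suffices.

**The Separation.** Their nucleoli pay $1/3$ to each critical player. The longest step of their proof, Lemma 7, shows that one allocation cannot serve two different triples. It splits into cases according to the number of large payoffs, sums constraints over families of coalitions, and estimates ratios of binomial coefficients. Our nucleoli pay each coalition $0$ or $1$. The corresponding step needs only that no number is within distance less than $1/2$ of both.

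**The Source of Hardness.** Each of our hard games has a one-point core. Both theorems therefore remain true if $\boldsymbol{\nu}$ in Equation (1) is replaced by any selection from the least core. The lexicographic refinement plays no role. The difficulty comes from the two-sided requirement in Equation (1), whereas the least-core relaxations of Yan and Procaccia bound coalition payoffs only from below.

## 5 Conclusion

The exponential lower bound for the probably approximate nucleolus follows from one fact about veto players and a union bound. The games in Theorem 1 are monotone, but those in Theorem 2 generally are not, and we leave open the query complexity for monotone games.

## A Proof of Theorem 1

We first identify the nucleolus of a game with one veto player, and then check that different veto players call for different outputs. Let $\mathbf{e}_i$ be the vector that pays $1$ to player $i$ and $0$ to everyone else.

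**Lemma 1.** *Let $v$ be a $\{0,1\}$-valued game with $v(N)=1$ whose coalitions of value $1$ have intersection $\{i\}$. Then its core is $\{\mathbf{e}_i\}$, and hence its nucleolus is $\mathbf{e}_i$.*

*Proof.* Every coalition of value $1$ contains $i$, so $\mathbf{e}_i$ is in the core. Conversely, a core allocation $\mathbf{x}$ is nonnegative, because $x_j\ge v(\{j\})\ge0$. Each $j\ne i$ lies outside some coalition $S$ of value $1$, so $x_j\le 1-x(S)\le0$. Thus $\mathbf{x}=\mathbf{e}_i$. □

Let $G_i$ be the set of vectors $\mathbf{x}\in\mathbb{R}^n$ that satisfy Equation (1) with $\boldsymbol{\nu}=\mathbf{e}_i$.

**Lemma 2.** *If $\mathcal{D}$ is uniform over $2^N$, $\epsilon<1/2$ and $\delta<1/4$, then $G_1,\dots,G_n$ are pairwise disjoint.*

*Proof.* Suppose that $\mathbf{x}\in G_i\cap G_j$ with $i\ne j$. With probability $1/2$, a random coalition $S$ contains exactly one of $i$ and $j$. In that event one of $\mathbf{e}_i,\mathbf{e}_j$ pays it $0$ and the other pays it $1$, and $x(S)$ cannot be within $\epsilon$ of both. Hence $1/2\le2\delta$, a contradiction. □

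*Proof of Theorem 1.* Let $w(S)=1$ if $|S|\ge n-1$, and $w(S)=0$ otherwise. Obtain $v_i$ from $w$ by changing the value of $N\setminus\{i\}$ to $0$. The coalitions of value $1$ in $v_i$ are $N$ and the sets $N\setminus\{j\}$ with $j\ne i$. By Lemma 1, the nucleolus of $v_i$ is $\mathbf{e}_i$.

Let $X$ be the random output of the algorithm on $w$. By Lemma 2, there is a player $i$ with $\Pr[X\in G_i]\le1/n$. Run the algorithm on $v_i$ with the same sampled coalitions and the same coins. Its output is again $X$ unless $N\setminus\{i\}$ is sampled, and to succeed it must lie in $G_i$. Therefore

$$1-\Delta\;\le\;\Pr[X\in G_i]+\Pr\big[N\setminus\{i\}\text{ is sampled}\big]\;\le\;\frac1n+\frac{m}{2^n}.\qquad\square$$

**Remark.** The same proof applies to the distribution used by Yan and Procaccia, which is uniform over coalitions of size $k=n/3+1$, for $n\ge9$ divisible by $3$. Such a coalition contains exactly one of two given players with probability $\frac{2k(n-k)}{n(n-1)}\ge\frac49$, so Lemma 2 holds for $\delta<2/9$. The coalition $N\setminus\{i\}$ is never sampled. Under that distribution, then, no number of samples raises the worst-case probability of success above $1/n$.

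## B Proof of Theorem 2

We repeat the argument, hiding the veto in two coalitions whose location is random.

*Proof of Theorem 2.* Let $u(N)=1$ and $u(S)=0$ for $S\ne N$, and let $X$ be the output of the algorithm on $u$. By Lemma 2, we can fix a player $i$ with $\Pr[X\in G_i]\le1/n$.

Draw $A\subseteq N\setminus\{i\}$ uniformly, independently of the algorithm's coins. Obtain $u_A$ from $u$ by setting the values of $A\cup\{i\}$ and $N\setminus A$ to $1$. These coalitions have intersection $\{i\}$, so by Lemma 1 the nucleolus of $u_A$ is $\mathbf{e}_i$.

Once the coins are fixed, the algorithm queries a fixed list of at most $m$ coalitions on $u$. Each of $A\cup\{i\}$ and $N\setminus A$ is uniform over the $2^{n-1}$ coalitions containing $i$, so the probability that either is on the list is at most $2m/2^{n-1}$. If neither is, the run on $u_A$ makes the same queries, receives the same answers, and outputs $X$. The algorithm succeeds with probability at least $1-\Delta$ for every $A$, so averaging over $A$ gives

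$$1-\Delta\le\frac1n+\frac{m}{2^{n-2}}.\qquad\square$$
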